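\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\rem}[1]{\medskip\noindent Remark #1\ }

\begin{document}

\title[Density of eigenvalues for arbitrary weights]
{Concentration of the density of eigenvalues and its perturbation invariance in $\beta$-ensembles with arbitrary weights on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $\beta$-ensembles of $N$ eigenvalues on the real line, for every $\beta>0$ and every weight for which the ensemble is defined. The weight may be singular or discrete and may depend on $N$. First we show that the ensemble is uniformly log-concave, in a discrete sense, as a function of its counting function. Then we deduce that compactly supported Lipschitz linear statistics stay within $O(1)$ of their means, with constants independent of $N$ and of the weight. Beyond an additive constant their tails are Gaussian with $1+\varepsilon$ times the Dyson--Mehta variance, and this variance cannot be lowered (see Theorem 1.2). We also get a local law of optimal order, centered at the mean, and a logarithmic bound for the number variance averaged over the endpoints. Further, we express the mean density through $L^\beta$ Christoffel functions up to a logarithmic error, and prove that its limit is unchanged by polynomial perturbations of the weight of degree $o(N)$ (see Theorem 1.5).
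\end{abstract}

\maketitle

\section{Introduction and main results}

The eigenvalues of a large random matrix are spread far more evenly than independent points. F.J. Dyson and M.L. Mehta made this quantitative in 1963 [DM]. For the classical ensembles they found that the sum of a smooth function over the eigenvalues has bounded variance, and that the variance of the number of eigenvalues in an interval grows only logarithmically. These laws have since been proved for many invariant ensembles, by means of an exact algebraic structure or of regularity of the weight. We shall show that the upper bounds need neither.

Let $\beta>0$ and $N\geq2$. By a \emph{weight} we mean a finite positive Borel measure $\mu$ on $\R$, with at least $N$ points in its support, such that $\int|x|^{\beta(N-1)}d\mu<\infty$. The associated ensemble is the probability distribution
\[
d\PP=\frac1Z\,\Delta(x)^\beta\prod_{j=1}^Nd\mu(x_j),\qquad \Delta(x)=\prod_{j<k}|x_j-x_k|. \tag{1.1}
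\]
The values $\beta=1,2,4$ give the orthogonal, unitary and symplectic ensembles. We write
\[
S(f)=\sum_{j=1}^Nf(x_j),\qquad \overline S(f)=S(f)-\E S(f),\qquad G(z)=\sum_{j=1}^N\frac1{x_j-z}, \tag{1.2}
\]
and $n(J)$ for the number of eigenvalues in a set $J$. The \emph{density of eigenvalues} is the probability measure $\rho_N(J)=\E n(J)/N$.

\rem{1.1} The weight may depend on $N$. Thus (1.1) contains the weights $e^{-NV(x)}dx$ for all confining potentials $V$, with any number of cuts and any critical points, as well as weights on lattices and on Cantor sets. The map $x\mapsto(x-i)/(x+i)$ shows that it also contains the ensembles on the unit circle. The circular $\beta$-ensemble corresponds to $d\mu=(1+x^2)^{-\beta(N-1)/2-1}dx$.

\medskip
Our starting point is the paper [LWY] of Liu, Wang and Yan. For $\beta=2$ and regularly varying recurrence coefficients they computed the scaling limit of $\rho_N$, recovered its agreement with the zero distribution of the orthogonal polynomials, and proved that it does not change when the weight is multiplied by the square of a fixed polynomial. They also point out that the orthogonal and symplectic ensembles have joint distributions of the same kind. We ask how stable the density is for every $\beta$ and every weight. The derivative of $\E S(f)$ under the perturbation $\mu\to e^{tf}\mu$ is $\Var S(f)$, so this is first of all a question about fluctuations.

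Let us recall what is known. For $\beta=2$ the Christoffel--Darboux formula gives variance and concentration bounds for general weights, see Pastur and Shcherbina [PS] and Breuer and Duits [BD]. Simon [Si] compared the density with the zeros for all compactly supported weights. For general $\beta$, Johansson [Jo] proved a central limit theorem for $\overline S(f)$ in the regular one-cut case. Several cuts were treated in [Sh] and [BG], and critical potentials, with conditions on $f$, in [BLS]. Rigidity and local laws were obtained in [BEY], [BMP] and [Pe]; the local law of optimal order, for regular one-cut analytic potentials, is due to Bourgade, Mody and Pain [BMP]. These results assume a smooth potential and some structure of its equilibrium measure. Uniformly convex potentials can be handled by the Brascamp--Lieb inequality. Without such assumptions, the energy method bounds $\overline S(f)$ only by about $\sqrt{N\log N}$, and it still needs some continuity of the potential, see [MM]. To our knowledge, no variance bound uniform in $N$ and in the weight has been available for general $\beta$.

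The idea of the present paper is to take the counting function $t\mapsto n((-\infty,t])$ as the variable. The potential, however irregular, is linear in this variable, and the logarithmic interaction is convex. In Section 2 we turn this into an inequality by merging and sorting two spectra. In Section 3 we estimate the exponential moments and prove Theorems 1.1 and 1.2 and Corollary 1.3. In Section 4 we prove Theorems 1.4 and 1.5.

For a real function $f$ put
\[
[f]^2=\iint_{\R^2}\Big(\frac{f(s)-f(t)}{s-t}\Big)^2ds\,dt,\qquad \sigma^2(f)=\frac{[f]^2}{2\pi^2\beta}, \tag{1.3}
\]
\[
\|f\|_*=\int_0^\infty\!\!\int_\R|f(t+r)-2f(t)+f(t-r)|\,\frac{dt\,dr}{r^2}. \tag{1.4}
\]
Here $\sigma^2(f)$ is the Dyson--Mehta variance and $\|f\|_*$ is a Besov seminorm. Both are finite for $f\in C_c^2(\R)$, and both are invariant under translations and dilations. The next theorem therefore applies at every place and on every scale.

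\head{Theorem 1.1} {\it Let $f$ be bounded, continuous and nonconstant, with $[f]$ and $\|f\|_*$ finite. For every $\beta$, every $N$ and every weight,
\[
\log\E e^{\overline S(f)}\leq3\sigma^2(f)+\tfrac12\|f\|_*. \tag{1.5}
\]
Consequently, for $u>0$,
\[
\PP\big(|\overline S(f)|\geq\tfrac12\|f\|_*+u\big)\leq2e^{-u^2/(12\sigma^2(f))},\qquad
\Var S(f)\leq48\sigma^2(f)+\tfrac12\|f\|_*^2. \tag{1.6}
\]}

At the price of a larger linear term we obtain the exact Gaussian constant.

\head{Theorem 1.2} {\it Let $f$ be compactly supported and absolutely continuous with $f'\in L^2$, and let $\varepsilon>0$. There is a constant $C$, depending only on $f$ and $\varepsilon$, such that for every $\beta$, every $N$ and every weight,
\[
\log\E e^{t\overline S(f)}\leq(1+\varepsilon)\frac{\sigma^2(f)}2\,t^2+C|t|,\qquad t\in\R. \tag{1.7}
\]}

\rem{1.2} For the circular $\beta$-ensemble and $f\in C_c^\infty(\R)$, the variable $\overline S(f)$ converges in law to a centered Gaussian of variance $\sigma^2(f)$, see [La]. Hence for no $\beta$ and no such $f\neq0$ can $\sigma^2(f)$ in (1.7) be replaced by a smaller number. A second term is also needed in (1.5). Indeed, let $N=2$, let $\mu$ have three atoms, and let $f$ be $1$ at one atom and $0$ at the others. Then $S(f)$ is a fixed Bernoulli variable, while $[f]$ can be arbitrarily small.

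\head{Corollary 1.3} {\it The following hold for every $\beta$, every $N$ and every weight, with an absolute constant $C$.

{\rm(1)} For nonreal $z$ and $u>0$,
\[
\PP\Big(|G(z)-\E G(z)|\geq\frac{C+u}{|\Im z|}\Big)\leq4e^{-\beta u^2/12}. \tag{1.8}
\]

{\rm(2)} For every bounded interval $I$,
\[
\frac1{|I|^2}\iint_{s,t\in I,\ s<t}\Var n((s,t])\,ds\,dt\leq C\Big(1+\frac1\beta\Big)\log\big(2+\E[n(I)^2]\big). \tag{1.9}
\]

{\rm(3)} Let $A\geq1$ and $\eta=N^{-A}$. There is $C'=C'(A,\beta)$ such that with probability at least $1-N^{-A}$, for all $-N^A\leq a\leq b\leq N^A$ simultaneously,
\[
\E n([a+\eta,b-\eta])-C'\log N\leq n([a,b])\leq\E n([a-\eta,b+\eta])+C'\log N. \tag{1.10}
\]

{\rm(4)} If $\mu$ is supported in $[-1,1]$, the expected Wasserstein distance $W_1$ between $N^{-1}\sum\delta_{x_j}$ and $\rho_N$ is at most $CN^{-1}\sqrt{(1+1/\beta)\log N}$.}

\rem{1.3} The orders in (1)--(3) are attained by the classical ensembles, see [La], [DM] and [CFLW]. The average in (2) and the margin $\eta$ in (3) cannot simply be removed. For
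$\mu=\sum_{k=0}^{N-1}R^{-\beta k^2/2}(\delta_{R^k}+\delta_{-R^k})$
and $R\to\infty$, each pair $\pm R^k$ carries one eigenvalue and the signs become independent. Thus $\Var n((0,\infty))\to N/4$, and a dilation puts this example inside $[-1,1]$.

\medskip
The results so far are centered at the mean. To identify the mean we use the reciprocal of the $L^\beta$ Christoffel function,
\[
K_N(z)=\sup\Big\{|P(z)|^\beta:\ P\in\mathbb C[x],\ \deg P<N,\ \int|P|^\beta d\mu=1\Big\}. \tag{1.11}
\]
For $\beta=2$ it equals $\sum_{j<N}|p_j(z)|^2$, where $p_j$ are the orthonormal polynomials.

\head{Theorem 1.4} {\it Let $\beta>0$.

{\rm(1)} For every weight and all $z,w$ in the upper half-plane,
\[
\Big|N\int\log\Big|\frac{z-x}{w-x}\Big|\,d\rho_N(x)-\frac1\beta\log\frac{K_N(z)}{K_N(w)}\Big|\leq d(z,w)+\Big(1+\frac1\beta\Big)\log N, \tag{1.12}
\]
where $d$ is the distance in the metric $|dz|/\Im z$.

{\rm(2)} Let $\mu$ be supported in $[-1,1]$. Let $\tau_1,\dots,\tau_{N-1}$ be the zeros of a monic polynomial of degree $N-1$ minimizing $\int|P|^\beta d\mu$. For the Chebyshev polynomials $T_k$, $k\geq1$,
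\[
\E\Big|S(T_k)-\sum_jT_k(\tau_j)\Big|\leq ek\Big(\Big(1+\frac1\beta\Big)\log N+2\log(k+1)\Big). \tag{1.13}
\]
In particular $\rho_N$ and the zero distribution have the same weak limit points.

{\rm(3)} Let $d\mu=e^{-\beta NV(x)}dx$ on $[-1,1]$ with $V$ H\"older continuous. Let $\mu_V$ be the probability measure on $[-1,1]$ minimizing $-\iint\log|x-y|\,d\nu\,d\nu+2\int V\,d\nu$. For every $A\geq1$ there is $C=C(V,\beta,A)$ such that
\[
\Big|\E G(z)-N\int\frac{d\mu_V(x)}{x-z}\Big|\leq\frac{C\log N}{\Im z},\qquad |z|\leq A,\quad\Im z\geq N^{-A}. \tag{1.14}
\]}

Together, (1.8) and (1.14) give a local law around $\mu_V$ with no condition on $\mu_V$. Finally we perturb the weight. A hat marks the objects belonging to a second weight $\hat\mu$, with the same $\beta$ and $N$.

\head{Theorem 1.5} {\it {\rm(1)} If $\hat\mu=e^h\mu$ with $h$ as in Theorem 1.1, then for every event $\mathcal A$,
\[
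\hat\PP(\mathcal A)^2\leq\PP(\mathcal A)\exp\big(12\sigma^2(h)+\|h\|_*\big). \tag{1.15}
\]

{\rm(2)} Suppose that $\mu$ and $\hat\mu=|p|^\alpha e^h\mu$ are weights, where $\alpha>0$, $p$ is a polynomial of degree $l$, and $h$ is a bounded Borel function with $\omega=\sup h-\inf h$. There is $C=C(\alpha,\beta)$ such that for all nonreal $z$,
\[
|\hat\E G(z)-\E G(z)|\leq\frac{C(l+\omega+\log N)}{|\Im z|}. \tag{1.16}
\]
In particular, fix $\alpha,\beta$ and let $\mu,p,h$ depend on $N$ with $l+\omega=o(N)$. If $\rho_N$ converges weakly to a probability measure after some affine scaling, then $\hat\rho_N$ has the same limit under the same scaling.}

\rem{1.4} By (1), a fixed smooth compactly supported perturbation preserves every statement that holds with probability tending to one, including statements about spacings. For $\alpha=\beta=2$, $h=0$ and fixed $p$, part (2) gives the weak convergence in [LWY, Theorem 1.5] with no condition on the recurrence coefficients. The Laguerre weights $x^le^{-x}$ with $l$ proportional to $N$ show that $o(N)$ cannot be replaced by $O(N)$.

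\section{Sorting of two spectra}

In this section $x$ and $y$ are sets of $N$ distinct real numbers; the two sets may intersect. List their points together, with multiplicity, as $z_1\leq\dots\leq z_{2N}$, and put
\[
o=\{z_1,z_3,\dots,z_{2N-1}\},\qquad e=\{z_2,z_4,\dots,z_{2N}\}. \tag{2.1}
\]
No value occurs more than twice, so $o$ and $e$ again consist of $N$ distinct points. With $n_x(t)=\#\{j:x_j\leq t\}$ we have
\[
n_o=\Big\lceil\frac{n_x+n_y}2\Big\rceil,\qquad n_e=\Big\lfloor\frac{n_x+n_y}2\Big\rfloor. \tag{2.2}
\]
Thus sorting takes the midpoint of two counting functions, and it creates no new points. Write
\[
H=n_x-n_y,\qquad q(s,t)=\Big\lfloor\frac{(H(t)-H(s))^2}4\Big\rfloor,\qquad D(x,y)=\iint_{s<t}\frac{q(s,t)}{(t-s)^2}\,ds\,dt. \tag{2.3}
\]

\head{Lemma 2.1} {\it We have $\Delta(o)\Delta(e)=\Delta(x)\Delta(y)\exp D(x,y)$.}

\head{Proof.} For two points at distance $r>0$, the set of $s$ such that $(s,s+u]$ contains both has measure $(u-r)_+$. Moreover
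\[
\int_0^L\frac{(u-r)_+}{u^2}\,du=\log L-1-\log r+\frac rL,\qquad L\geq r.
\]
Put $m_x=n_x(s+u)-n_x(s)$. Summing over the pairs of points of $x$ gives, as $L\to\infty$,
\[
\int_0^L\!\!\int_\R\binom{m_x}2\frac{ds\,du}{u^2}=\binom N2(\log L-1)-\log\Delta(x)+o(1). \tag{2.4}
\]
Now $m_x+m_y=m_o+m_e$. The difference $m_o-m_e$ belongs to $\{-1,0,1\}$ and has the parity of $m_x-m_y$. Hence
\[
\binom{m_x}2+\binom{m_y}2-\binom{m_o}2-\binom{m_e}2=\frac{(m_x-m_y)^2-(m_o-m_e)^2}4=q(s,s+u).
\]
Add (2.4) for $x$ and $y$, subtract it for $o$ and $e$, and let $L\to\infty$ by monotone convergence. $\square$

\medskip
We need the discrete Pr\'ekopa--Leindler inequality of Klartag and Lehec.

\head{Theorem 2.2} ([KL] for $M=1$, [HKS] for all $M$) {\it Let $f_1,\dots,f_4:\mathbb Z^M\to[0,\infty)$ satisfy
\[
f_1(a)f_2(b)\leq f_3\Big(\Big\lfloor\frac{a+b}2\Big\rfloor\Big)f_4\Big(\Big\lceil\frac{a+b}2\Big\rceil\Big),\qquad a,b\in\mathbb Z^M, \tag{2.5}
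\]
with rounding in each coordinate. Then $(\sum f_1)(\sum f_2)\leq(\sum f_3)(\sum f_4)$.}

\medskip
The following is our basic inequality. Its hypothesis does not involve the weight.

\head{Theorem 2.3} {\it Let $F_1,F_2$ be bounded continuous symmetric functions on $\R^N$ such that $F_1(x)+F_2(y)\leq\beta D(x,y)$ for all $N$-point sets $x,y$. Then for every weight
\[
\E e^{F_1}\cdot\E e^{F_2}\leq1. \tag{2.6}
\]}

\head{Proof.} We have to show that
\[
\int e^{F_1}\Delta^\beta d\mu^N\int e^{F_2}\Delta^\beta d\mu^N\leq\Big(\int\Delta^\beta d\mu^N\Big)^2. \tag{2.7}
\]
Suppose first that $\mu$ is supported on $t_1<\dots<t_M$. Identify an $N$-point subset $x$ of these points with the vector $(n_x(t_1),\dots,n_x(t_M))\in\mathbb Z^M$. Put $W(x)=\Delta(x)^\beta\prod_j\mu(\{x_j\})$, and let $W=0$ on all other vectors. The pairs $(x,y)$ and $(o,e)$ contain the same points with the same multiplicities. So Lemma 2.1 gives
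\[
W(o)W(e)=W(x)W(y)\exp(\beta D(x,y)).
\]
By (2.2), condition (2.5) holds for $f_1=We^{F_1}$, $f_2=We^{F_2}$ and $f_3=f_4=W$. Since $\Delta$ vanishes when two coordinates coincide, Theorem 2.2 gives (2.7).

A weight on a compact interval is a weak limit of finitely supported measures on that interval. The integrands in (2.7) are continuous, so (2.7) passes to the limit. For a general weight, restrict it to $[-R,R]$ and use monotone convergence. $\square$

\rem{2.1} That sorting increases a product of two minors is known in total positivity, see [Sk] and [LPP]; Lemma 2.1 computes the gain for Vandermonde determinants. Averaging and rounding two height functions is a standard tool for random surfaces [She]. The passage from a Pr\'ekopa--Leindler inequality to concentration is due to Maurey [Ma]. Baslingker and Krishnapur [BK] applied Theorem 2.2 to the particle positions of discrete ensembles. In those variables the weight must be log-concave, while in the counting function it cancels.

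\section{Calculation of the exponential moments}

We keep the notation (2.3) and write $D=D(x,y)$. Note that
\[
\sum_jf(x_j)-\sum_jf(y_j)=\int f\,dH,\qquad(H(t)-H(s))^2\leq4q(s,t)+1. \tag{3.1}
\]
Let $\varphi(t)=(1-|t|)_+$ be the tent function.

\head{Lemma 3.1} {\it For $f$ as in Theorem 1.1,
\[
\Big|\int f\,dH\Big|\leq\frac{\|f\|_*+2[f]\sqrt D}{4\log2}. \tag{3.2}
\]}

\head{Proof.} We expand $f$ in tents by a Calder\'on formula. Put
\[
\psi(t)=2\varphi(t)-\varphi(t+1)-\varphi(t-1),\qquad k(t)=\frac1t\int_0^t\psi,
\]
and write $\psi_r(t)=\psi(t/r)/r$ and $k_r(t)=k(t/r)/r$. The function $\psi$ is even with integral zero. So $k$ is bounded and supported in $[-2,2]$, and
\[
\int k=-2\int_0^2\psi(t)\log t\,dt=4\log2,\qquad\int_\delta^R\psi_r\frac{dr}r=k_\delta-k_R.
\]
With $c(u,r)=2f(u)-f(u+r)-f(u-r)$ it follows that
\[
f*k_\delta(t)-f*k_R(t)=\int_\delta^R\!\!\int_\R c(u,r)\,\varphi\Big(\frac{t-u}r\Big)\frac{du\,dr}{r^2}.
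\]
Integrate this against $dH$. As $\delta\to0$ we have $f*k_\delta\to(4\log2)f$ pointwise. As $R\to\infty$ we have $\int f*k_R\,dH\to0$, because $f$ is bounded, $dH$ has total mass zero, and translation is continuous in $L^1$. Therefore
\[
4\log2\,\Big|\int f\,dH\Big|\leq\int_0^\infty\!\!\int_\R|c(u,r)|\,|B(u,r)|\frac{du\,dr}{r^2}, \tag{3.3}
\]
where, by integration by parts,
\[
B(u,r)=\int\varphi\Big(\frac{t-u}r\Big)dH(t)=\frac1{r^2}\int_{u-r}^u\int_u^{u+r}(H(t)-H(s))\,dt\,ds. \tag{3.4}
\]
Let $\bar q(u,r)$ be the average of $q$ over the same square. By (3.1) and Jensen's inequality, $|B|\leq1+2\sqrt{\bar q}$. For $s<t$,
\[
\int_s^t\int_{\max(u-s,\,t-u)}^\infty\frac{dr}{r^4}\,du=\frac1{(t-s)^2},\qquad\text{so that}\qquad\iint\bar q\,\frac{du\,dr}{r^2}=D.
\]
Next let $a=f(u+r)-f(u)$ and $b=f(u)-f(u-r)$, so that $c^2=2a^2+2b^2-(a+b)^2$. Each of $2a^2$, $2b^2$ and $(a+b)^2$ has integral $[f]^2$ with respect to $du\,dr/r^2$. Hence so does $c^2$. Now (3.2) follows from (3.3) and the Cauchy--Schwarz inequality. $\square$

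\head{Proof of Theorem 1.1.} By Lemma 3.1,
\[
\int f\,dH-\beta D\leq\frac{\|f\|_*}{4\log2}+\frac{[f]^2}{(4\log2)^2\beta}\leq\tfrac12\|f\|_*+3\sigma^2(f)=:B_0.
\]
Theorem 2.3 with $F_1=S(f)-B_0$ and $F_2=-S(f)$ gives $\E e^{\overline S(f)}\,\E e^{-\overline S(f)}\leq e^{B_0}$. The second factor is at least $1$ by Jensen's inequality, which proves (1.5). Applying (1.5) to $tf$ and optimizing Markov's inequality in $t$ gives the tail bound in (1.6). That bound implies $\E(|\overline S(f)|-\frac12\|f\|_*)_+^2\leq24\sigma^2(f)$, and the variance bound follows. $\square$

\medskip
When $D$ is large the rounding in (2.3) is negligible, and (3.2) can be sharpened.

\head{Lemma 3.2} {\it Let $f\neq0$ be as in Theorem 1.2 and let $\kappa>\sqrt2\,[f]/\pi$. There is $C=C(f,\kappa)$ such that for all $N$, $x$ and $y$,
\[
\Big|\int f\,dH\Big|\leq\kappa\sqrt D+C. \tag{3.5}
\]}

\head{Proof.} Otherwise there are pairs with functions $H_m$ and values $D_m$ such that $M_m=|\int f'H_m\,dt|>\kappa\sqrt{D_m}+m$. Put
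\[
g_m=\frac1{M_m}\Big(H_m-\int_0^1H_m\,dt\Big).
\]
For a bounded interval $I$, (3.1) gives
\[
\iint_{I^2}(H_m(t)-H_m(s))^2ds\,dt\leq|I|^2(8D_m+1).
\]
So $g_m$ is bounded in $L^2_{\rm loc}$. Let $g$ be a weak limit of a subsequence. Since $\int f'=0$, we have $|\int f'g|=1$. For $\delta>0$, again by (3.1),
\[
\iint_{I^2\cap\{|s-t|>\delta\}}\Big(\frac{g_m(t)-g_m(s)}{t-s}\Big)^2ds\,dt\leq\frac{8D_m+|I|^2\delta^{-2}}{M_m^2}\leq\frac8{\kappa^2}+o(1).
\]
Use weak lower semicontinuity, and then let $\delta\to0$ and $I\uparrow\R$. This gives $[g]^2\leq8/\kappa^2$. For the unitary Fourier transform one has $[g]^2=2\pi\int|\xi||\hat g(\xi)|^2d\xi$, and the usual duality in the homogeneous Sobolev space of order $1/2$ yields
\[
1=\Big|\int f'g\Big|\leq\frac{[f][g]}{2\pi}\leq\frac{\sqrt2\,[f]}{\pi\kappa}<1.
\]
This is a contradiction. $\square$

\head{Proof of Theorem 1.2.} We may assume $f\neq0$. Let $\Lambda(t)=\log\E e^{t\overline S(f)}$, so that $\Lambda\geq0$ and $\Lambda(0)=0$. By (3.5), for real $u$,
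\[
u\int f\,dH-\beta D\leq\frac{\kappa^2u^2}{4\beta}+C|u|=:B_u.
\]
For every real $s$ the measure $e^{sf}\mu$ is again a weight. Theorem 2.3 for this weight gives
\[
\Lambda(s+u)+\Lambda(s-u)-2\Lambda(s)\leq B_u. \tag{3.6}
\]
Taking $s=0$ we get $\Lambda(u)\leq B_u$. Taking $s=u,2u,\dots$ we get $\Lambda(ju)-\Lambda((j-1)u)\leq jB_u$ by induction. With $u=t/m$ this yields
\[
\Lambda(t)\leq\frac{m(m+1)}2B_{t/m}=\Big(1+\frac1m\Big)\frac{\kappa^2}{4\beta}\,\frac{t^2}2+\frac{m+1}2\,C|t|.
\]
For $\kappa=\sqrt2\,[f]/\pi$ we would have $\kappa^2/(4\beta)=\sigma^2(f)$. So it suffices to choose $\kappa$ near this value and $m$ large, depending only on $f$ and $\varepsilon$. $\square$

\head{Proof of Corollary 1.3.} (1) By an affine change of variable and conjugation, take $z=i$. Let $f$ be the real or imaginary part of $1/(t-i)$. Then
\[
[f]^2\leq\iint\frac{ds\,dt}{(1+s^2)(1+t^2)}=\pi^2.
\]
The inner integral of $|f(t+r)-2f(t)+f(t-r)|$ in (1.4) is $O(r^2)$ for $r\leq2$ and $O(\log r)$ for $r\geq2$. So $\|f\|_*<\infty$. Apply (1.6) to both parts, with $u/\sqrt2$ in place of $u$.

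\smallskip
(2) Divide $I$ into $2^k$ equal intervals $J$, and let $\varphi_J$ be the tent of height one on $J$. As in (3.4), $S(\varphi_J)$ is the difference between the averages of the counting function over the two halves of $J$. Apply Parseval's identity for the Haar system to the centered counting function and take expectations. The left side of (1.9) becomes
\[
\frac14\sum_{k\geq0}2^{-k}\sum_{|J|=2^{-k}|I|}\Var S(\varphi_J). \tag{3.7}
\]
By (1.6) and scale invariance, the $k$th term is at most $C(1+1/\beta)$. It is also at most $2^{-k}\E[n(I)^2]$, because $\sum_JS(\varphi_J)^2\leq n(I)^2$. Use the first bound when $2^k\leq2+\E[n(I)^2]$ and the second otherwise.

\smallskip
(3) Let $\delta=\eta/2$. For $a\leq b$ in $\delta\mathbb Z\cap[-2N^A,2N^A]$, let $f$ be $1$ on $[a,b]$, zero outside $[a-\delta,b+\delta]$, and linear in between. Then
\[
\int|f(t+r)-2f(t)+f(t-r)|\,dt\leq4\min(r^2/\delta,\ r,\ b-a+\delta),
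\]
so $\|f\|_*\leq CA\log N$. In the notation of Lemma 3.1 we have $|c|\leq2$, so $[f]^2\leq2\|f\|_*$. There are $O(N^{4A})$ such functions. By (1.6) and a union bound, all of them satisfy $|\overline S(f)|\leq C'\log N$ with probability at least $1-N^{-A}$. For any $[a,b]\subset[-N^A,N^A]$, one of them lies between the indicators of $[a,b]$ and $[a-\eta,b+\eta]$. This gives the upper bound in (1.10). The same fact for $[a+\eta,b-\eta]$, when this interval is not empty, gives the lower bound.

\smallskip
(4) Take $I=[-3,1]$ in (1.9) and keep only $s<-1\leq t$. This gives
\[
\int_{-1}^1\Var n((-\infty,t])\,dt\leq C(1+1/\beta)\log N.
\]
The distance $W_1$ is the $L^1$ distance between distribution functions, so the Cauchy--Schwarz inequality finishes the proof. $\square$

\section{Proofs of Theorems 1.4 and 1.5}

We shall use the Borel--Carath\'eodory inequality in the following form. If $\sum a_k\zeta^k$ is holomorphic for $|\zeta|\leq r$, its real part is at most $M$ there, and $\Re a_0=0$, then
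\[
|a_k|\leq2Mr^{-k},\qquad k\geq1. \tag{4.1}
\]
Write $\|P\|=(\int|P|^\beta d\mu)^{1/\beta}$ and $L_j(z)=\prod_{k\neq j}(z-x_k)$. The use of Lagrange polynomials in the next lemma follows an idea of Ameur [Am].

\head{Lemma 4.1} {\it Let $P$ be a fixed polynomial with $\deg P<N$ and $\|P\|=1$. Almost surely $P=\sum_jc_jL_j/\|L_j\|$, where the random coefficients satisfy
\[
\E\max_j|c_j|^\beta\leq N,\qquad\E\log\max_j|c_j|\leq\frac1\beta\log N. \tag{4.2}
\]}

\head{Proof.} Lagrange interpolation gives $c_j=P(x_j)\|L_j\|/L_j(x_j)$. Given the other eigenvalues, $x_j$ has the law $|L_j|^\beta d\mu/\|L_j\|^\beta$. Hence $\E|c_j|^\beta\leq1$. Sum over $j$ and use Jensen's inequality. $\square$

\head{Proof of Theorem 1.4.} (1) Let $M(z)=\max_j|L_j(z)|/\|L_j\|$. By definition $M(z)^\beta\leq K_N(z)$. Lemma 4.1 gives $|P(z)|\leq NM(z)\max|c_j|$. Take logarithms and expectations, and then the supremum over $P$. We obtain
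\[
0\leq\frac1\beta\log K_N(z)-\E\log M(z)\leq\Big(1+\frac1\beta\Big)\log N. \tag{4.3}
\]
Moreover
\[
\log M(z)-\sum_k\log|z-x_k|=\max_j\big(-\log|z-x_j|-\log\|L_j\|\big).
\]
The right side is $1$-Lipschitz for the distance $d$, since $|\nabla\log|z-x_j||\leq1/\Im z$. Comparing the points $z$ and $w$ proves (1.12).

\smallskip
(2) Let $P_*$ be the minimizer. Its zeros lie in $[-1,1]$, since projecting an outside zero onto this interval would lower the norm. Apply Lemma 4.1 to $P_*/\|P_*\|$. As $\|P_*\|\leq\|L_j\|$, we get $P_*=\sum b_jL_j$ with $|b_j|\leq|c_j|$. Divide by $\prod(z-x_j)$ and substitute $z=(\zeta+1/\zeta)/2$. Then
\[
\Phi(\zeta):=\frac{\prod_j(1-2\tau_j\zeta+\zeta^2)}{\prod_j(1-2x_j\zeta+\zeta^2)}=\sum_j\frac{b_j}{1-2x_j\zeta+\zeta^2},\qquad|\zeta|<1.
\]
The second expression shows that $|\Phi(\zeta)|\leq N\max|c_j|\,(1-|\zeta|)^{-2}$. The first shows that
\[
\log\Phi(\zeta)=\sum_{k\geq1}\frac{2\zeta^k}k\Big(S(T_k)-\sum_jT_k(\tau_j)\Big).
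\]
Apply (4.1) with $r=k/(k+1)$, for which $r^{-k}\leq e$. Taking expectations and using (4.2) gives (1.13).

\smallskip
(3) Here constants may depend on $V,\beta,A$. Put $U(z)=\int\log|z-x|\,d\mu_V(x)$. We use two facts from [ST, Theorems I.1.3 and III.2.1]. There is a constant $F$ such that $U+F\leq V$ quasi-everywhere on $[-1,1]$. With the same $F$, if $\deg P\leq N$ and $|P|\leq e^{NV}$ on $[-1,1]$, then $|P|\leq e^{N(U+F)}$ on $\mathbb C$.

Let $\gamma$ be a H\"older exponent of $V$. On an interval $J\subset[-1,1]$ of length $N^{-1/\gamma}$ the function $NV$ varies by $O(1)$. If $\deg P<N$, Markov's inequality for $P'$ shows that $|P|\geq\frac12\max_J|P|$ on a subinterval of length $|J|/(4N^2)$. So $\|P\|=1$ implies $|P|\leq N^Ce^{NV}$ on $[-1,1]$. Therefore
\[
K_N(z)^{1/\beta}\leq N^Ce^{N(U(z)+F)}. \tag{4.4}
\]

For the converse, let $P$ be monic with zeros at the quantiles $1/N,\dots,(N-1)/N$ of $\mu_V$. The counting function of these zeros differs from that of $N\mu_V$ by at most one. Integration by parts gives
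\[
\log|P(z)|=NU(z)+O(\log N) \tag{4.5}
\]
when $z$ is bounded and $\Im z$ is at least a fixed negative power of $N$. By the maximum principle, $U+F$ is at most the Green function of $\overline{\mathbb C}\setminus[-1,1]$ with pole at infinity plus the harmonic extension of $V$ to that domain. Both are H\"older continuous up to $[-1,1]$, as one sees in the variable $\zeta$. So if $\eta$ is a sufficiently high power of $1/N$, then $U(x+i\eta)+F\leq V(x)+C/N$ on $[-1,1]$. Since $P$ has real zeros,
\[
|P(x)|\leq|P(x+i\eta)|\leq N^Ce^{N(V(x)-F)},\qquad x\in[-1,1].
\]
Thus $\|P\|\leq N^Ce^{-NF}$. With (4.4) and (4.5) we conclude that
\[
\frac1\beta\log K_N(w)=N(U(w)+F)+O(\log N),\qquad|w|\leq2A,\quad\Im w\geq\tfrac12N^{-A}.
\]
By (1.12), the harmonic function $\E\sum\log|w-x_j|-NU(w)$ has oscillation $O(\log N)$ on the disc $|w-z|\leq\frac12\Im z$. Its gradient at $z$ is therefore $O(\log N/\Im z)$, which is (1.14). $\square$

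\head{Proof of Theorem 1.5.} (1) By Jensen's inequality,
\[
\frac{d\hat\PP}{d\PP}=\frac{e^{\overline S(h)}}{\E e^{\overline S(h)}}\leq e^{\overline S(h)}.
\]
Hence $\hat\PP(\mathcal A)^2\leq\PP(\mathcal A)\,\E e^{\overline S(2h)}$, and (1.5) applies.

\smallskip
(2) As before we may take $z=i$. The map $x\mapsto\xi=(x-i)/(x+i)$ sends $\PP$ to the law on the unit circle with density proportional to $\prod_{j<k}|\xi_j-\xi_k|^\beta$ relative to $\nu^N$, where $\nu$ is the image of $|x+i|^{\beta(N-1)}d\mu$. It sends $\hat\PP$ to the same law with $g\nu$ in place of $\nu$. Constant factors in $g$ do not matter. Since $x=i(1+\xi)/(1-\xi)$, and $|\xi-a|=|1-\bar a\xi|$ on the circle, we may write
\[
g=e^h\Big|\frac uv\Big|^\alpha,\qquad u(\xi)=\prod_{k=1}^l(1-a_k\xi),\quad|a_k|\leq1,\qquad v(\xi)=(1-\xi)^l.
\]
Put $m=\lceil\alpha/\beta\rceil$. On the circle $|u|,|v|\leq2^l$. Therefore, whenever $g(\xi)>0$,
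\[
\frac{g(\eta)}{g(\xi)}\geq e^{-\omega}\big(4^{-l}|u(\eta)v(\xi)|\big)^{m\beta}. \tag{4.6}
\]

Take independent samples $(\xi_j)$ of the perturbed ensemble and $(\eta_k)$ of the original one. Define $R$, $r_k$ and $s_j$ by
\[
R(\zeta)=\frac{\prod_j(\zeta-\xi_j)}{\prod_k(\zeta-\eta_k)}=1+\sum_k\frac{r_k}{\zeta-\eta_k},\qquad\frac1{R(\zeta)}=1+\sum_j\frac{s_j}{\zeta-\xi_j}.
\]
Exchanging $\xi_j$ and $\eta_k$ multiplies the joint density by $w_{jk}^\beta\,g(\eta_k)/g(\xi_j)$, where
\[
w_{jk}=\prod_{j'\neq j}\frac{|\eta_k-\xi_{j'}|}{|\xi_j-\xi_{j'}|}\prod_{k'\neq k}\frac{|\xi_j-\eta_{k'}|}{|\eta_k-\eta_{k'}|},\qquad|r_ks_j|=|\xi_j-\eta_k|^2w_{jk}\leq4w_{jk}.
\]
The exchange preserves $\nu^{2N}$, so this multiplier has expectation at most one. Let $X=\max_k|r_ku(\eta_k)^m|$ and $Y=\max_j|s_jv(\xi_j)^m|$. Summing over $j,k$ and using (4.6), we get
\[
\E(XY)^\beta\leq N^2\,4^{\beta(lm+1)}e^\omega. \tag{4.7}
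\]

If $X\leq Y$ put $\Psi=u^mR$, and otherwise put $\Psi=v^m/R$. In both cases $\Psi$ is holomorphic and zero-free in the open unit disc, and $|\Psi(0)|=1$. It is the sum of a polynomial of degree at most $lm$ and of at most $N$ simple fractions, with poles on the circle and residues of modulus at most $\sqrt{XY}$. Let $M_r=\max_{|\zeta|=r}|\Psi|\geq1$. From radius $1/4$ to radius $1/2$ the maximum modulus of the polynomial part grows by at most the factor $2^{lm}$. Hence
\[
M_{1/2}\leq2^{lm}\big(1+4N\sqrt{XY}\big)M_{1/4}.
\]
Harnack's inequality for $\log M_{1/2}-\log|\Psi|$ in $|\zeta|<1/2$ gives $\log M_{1/4}\leq\frac23\log M_{1/2}$. Combining the two bounds with (4.1), we find
\[
\Big|\frac{\Psi'(0)}{\Psi(0)}\Big|\leq4\log M_{1/2}\leq12\Big(lm\log2+\log\big(1+4N\sqrt{XY}\big)\Big).
\]
The logarithmic derivatives of $u^m$ and $v^m$ at $0$ have modulus at most $lm$. So (4.7) and Jensen's inequality yield
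\[
\E\Big|\frac{R'(0)}{R(0)}\Big|\leq C(\alpha,\beta)(l+\omega+\log N). \tag{4.8}
\]
Finally $R'(0)/R(0)=\sum1/\eta_k-\sum1/\xi_j$ and $1/\xi=1+2i/(x-i)$. The expectation of $R'(0)/R(0)$ is thus $2i(\E G(i)-\hat\E G(i))$, and (1.16) follows.

If $l+\omega=o(N)$, then (1.16), applied after scaling, shows that the Stieltjes transforms of the two scaled densities differ by $o(1)$ at every nonreal point. The last assertion follows from the continuity theorem for Stieltjes transforms. $\square$

\end{document}
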